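# ADAPTIVE OPTIMIZATION AND ALMOST SURE CONVERGENCE OF THE DESIGN POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worth $\eta(\theta,x)$ is to be maximized over a compact set, the unknown $\theta$ being learned from noisy observations of a response $\mu(\theta,x_k)$. Penalized design rules make the average worth of the points $x_k$ converge to the maximum, which still allows infinitely many excursions to poor points. We determine when these excursions can be avoided. Let $\mu$ and $\eta$ be continuous, the parameter set $\sigma$-compact (possibly infinite-dimensional) and the errors normal. A strategy whose design points approach the set of maximizers almost surely, for every $\theta$, exists if and only if every $\theta$ has a nonempty closed set of maximizers whose optimality can be deduced from the response on an arbitrarily small neighborhood of that set.

We then take $\eta=\mu$ smooth on a convex set, with a unique nondegenerate interior maximizer $x^*$. Let $m$ be the order up to which derivatives at $x^*$ must be known to deduce its global optimality within the model. If $1\le m<\infty$, every strategy that is optimal on average throughout the model satisfies $\sum_k\|x_k-x^*\|^{2m}=\infty$ almost surely. Conversely, under a further $\sigma$-compactness condition, which holds for linear regression on $\mathbb R^p$, for any $b_k\to0$ in $[0,1]$ with $\sum b_k=\infty$ a single such strategy achieves $\|x_k-x^*\|\le b_k^{1/(2m)}+O(k^{-1/4}\sqrt{\log k})$ without knowing $m$. The best almost sure exponent is thus $1/(2m)$ when $2\le m<\infty$. The positive results only require martingale-difference errors with bounded conditional variances.

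*AMS subject classifications.* Primary 62L05, 62L20; secondary 93C40.
*Key words and phrases.* Adaptive control, self-tuning, sequential design, stochastic approximation, $D$-optimum design, quasi-analytic classes.

## 1. Introduction

An experimenter chooses points $x_1,x_2,\dots$ in a compact set $\mathscr X\subset\mathbb R^q$ and observes

$$y_k=\mu(\bar\theta,x_k)+\varepsilon_k,\tag{1.1}$$

where $\bar\theta\in\Theta$ is unknown and $\varepsilon_k$ is a random error. The aim is to maximize a worth $\eta(\bar\theta,x)$, which may have several local or global maxima. In extremum control $\eta=\mu$, and in regulation $\eta=-(\mu-y^*)^2$ for a target $y^*$. Write

$$\Delta(\theta,x)=\max_{x'\in\mathscr X}\eta(\theta,x')-\eta(\theta,x),\qquad \mathscr X^*(\theta)=\{x\in\mathscr X:\Delta(\theta,x)=0\}.$$

Borrowing the vocabulary of adaptive control [see Kumar (1985)], we call a strategy *self-optimizing* at $\bar\theta$ if

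$$\frac1N\sum_{k=1}^N\Delta(\bar\theta,x_k)\to0\quad\text{almost surely},\tag{1.2}$$

and *self-tuning* at $\bar\theta$ if

$$\Delta(\bar\theta,x_k)\to0\quad\text{almost surely}.\tag{1.3}$$

When the maximizer $x^*$ is unique, (1.3) means that $x_k\to x^*$. Under (1.2) alone, a plant may be driven far from its operating point, or a patient given a poor dose, infinitely often.

Pronzato (2000) obtained (1.2) in the linear model $\mu(\theta,x)=\mathbf f^\top(x)\theta$, for any continuous worth, with the rule

$$x_{k+1}=\arg\max_{x\in\mathscr X}\ \eta(\hat\theta^k,x)+\alpha_k\mathbf f^\top(x)\mathbf M_k^{-1}\mathbf f(x).\tag{1.4}$$

Here $\hat\theta^k$ is the least squares estimate, $\mathbf M_k=\sum_{i\le k}\mathbf f(x_i)\mathbf f^\top(x_i)$, and $\alpha_k\to\infty$ at a suitable speed. Property (1.3) is established in that paper only for known $\bar\theta$ and bounded weights, and its simulations indicate that constant weights fail once $\bar\theta$ is estimated. Its conclusion raises the questions of the speed of convergence and of avoiding large excursions between successive design points. One is led to ask whether the gap between (1.2) and (1.3) is due to the rule or to the problem. In which models is there any self-tuning strategy, and how fast can its design points converge?

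Several partial answers are known. The procedures of Robbins and Monro (1951) and Kiefer and Wolfowitz (1952) give (1.3) under monotonicity or unimodality assumptions. Annealed versions deal with multimodal functions but converge in probability; see Gelfand and Mitter (1991). For controlled Markov chains, Mandl (1974) obtains convergence under a strong identifiability condition, and Borkar and Varaiya (1979) describe what happens without it. Aghion, Bolton, Harris and Jullien (1991) observe, in a Bayesian problem without noise, that local experiments suffice for learning when the payoff is analytic. Pronzato (2010) studies penalized designs whose support shrinks toward the optimal dose.

For a finite design space, Azriel, Mandel and Rinott (2011) prove that a dose-finding design which eventually uses a single dose cannot be consistent without strong parametric assumptions. Agrawal, Teneketzis and Anantharam (1989), Graves and Lai (1997) and Lattimore and Munos (2014) relate bounded or sublogarithmic regret to the condition that observations at the best action reveal its optimality. That condition is the closest antecedent of ours. Slivkins, Xu and Zuo (2025) characterize the success of the greedy rule, which is a different question from the existence of a successful rule.

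Concerning speed, Pearlmutter (2005) finds the mean-square rate $k^{-1/2}$ for the design points of unbiased procedures with a quadratic response. Liu, Li, Wang and Yang (2024) bound every $\Delta(\bar\theta,x_k)$ by $k^{-1/2}$, up to logarithms and constants, in finite and linear bandit problems. Their bound holds with a probability $1-\delta$ fixed in advance, and an optimum eliminated by mistake is never recovered. We shall see that requiring probability one changes both what is possible and the exponents.

Section 2 gives a necessary and sufficient condition for (1.3) under A1 and A3 below. The worth is arbitrary, maximizers need not be unique, and $\theta$ need not be identifiable or finite-dimensional. Section 3 concerns smooth extremum control at nondegenerate interior maxima. Under a further condition A6, it identifies the attainable rates through an integer $m(\bar\theta)$: the best exponent when $2\le m(\bar\theta)<\infty$, and, when $3\le m(\bar\theta)<\infty$, an exact series criterion and the trade-off with cumulative loss. For polynomial regression, a local version of the $D$-optimum step in (1.4) is shown to be optimal up to a logarithmic factor. Examples are given in Section 4, open questions in Section 5 and the longer proofs in Section 6.

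A *strategy* chooses $x_k$ as a measurable function of $y_1,\dots,y_{k-1}$ and of random numbers $u_1,\dots,u_k$, with $u_k$ drawn independently of $(u_i,\varepsilon_i)_{i<k}$. We denote by $P_\theta$ the law of the sequence $(u_k,y_k)$ when $\bar\theta=\theta$. The filtration $\{\mathscr F_k\}$ is such that $\varepsilon_k$ and $u_{k+1}$ are $\mathscr F_k$-measurable. A strategy is *consistent* if it is self-optimizing at every point of $\Theta$. Two parameters *agree* on a set if their responses coincide on it, and $\mathscr B(x,r)$ denotes a closed ball. We use the following assumptions, of which A1 is always in force. Some elementary consequences are collected in the Appendix.

**A1.** $\Theta$ is a $\sigma$-compact metric space (a countable union of compact sets), and $\mu$ and $\eta$ are continuous on $\Theta\times\mathscr X$.

**A2.** $E\{\varepsilon_k|\mathscr F_{k-1}\}=0$ and $\sup_kE\{\varepsilon_k^2|\mathscr F_{k-1}\}<\infty$ almost surely.

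**A3.** Given $\mathscr F_{k-1}$, $\varepsilon_k$ is $\mathscr N(0,\sigma^2)$, with $\sigma>0$ fixed. (This implies A2.)

**A4.** Parameters that agree on $\mathscr X$ have the same worth function.

**A5.** $\eta=\mu$, the set $\mathscr X$ is convex with nonempty interior, and the derivatives $\partial^\nu\mu$ of all orders with respect to $x$ exist and are continuous on $\Theta\times\mathscr X$.

Besides $\mathbb R^p$, A1 allows function classes such as all Lipschitz functions, with unknown constant, or all polynomials, with unknown degree.

## 2. Existence of self-tuning strategies

**DEFINITION.** A nonempty closed set $C\subset\mathscr X$ is a *certificate* for $\theta$ if $C\subset\mathscr X^*(\theta')$ for every $\theta'\in\Theta$ that agrees with $\theta$ on some neighborhood of $C$ in $\mathscr X$.

Taking $\theta'=\theta$ shows that $C\subset\mathscr X^*(\theta)$. The inclusion may be strict.

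**THEOREM 2.1.** *Assume A3.*

(i) *If a strategy is self-tuning at every point of $\Theta$, then, for each $\theta$, the set of limit points of $\{x_k\}$ is $P_\theta$-almost surely a certificate for $\theta$.*

(ii) *If $\theta$ has a unique maximizer $x^*$ and no certificate, then $P_\theta\{x_k\to x^*\}=0$ for every consistent strategy.*

**THEOREM 2.2.** *Let $T$ be a $\sigma$-compact subset of $\Theta$, each element of which has a certificate. There is a nonrandomized strategy that, for all errors satisfying A2, is self-tuning at every point of $T$. If A4 holds, this strategy is also consistent.*

Taking $T=\Theta$ gives the characterization.

**COROLLARY 2.3.** *Under A3, a strategy that is self-tuning at every point of $\Theta$ exists if and only if every $\theta\in\Theta$ has a certificate. In that case there is one which is nonrandomized and works for all errors satisfying A2.*

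Three difficulties arise in Theorem 2.2. First, a region discarded on the basis of finitely many observations may contain the optimum, so the strategy must be able to return to it; yet it may return to a poor region only finitely often. Second, a certificate refers to exact knowledge of the response and provides no margin. Third, certificates need not vary continuously with $\theta$, so one cannot simply sample near a certificate for an estimate. Our strategy keeps a nested list of regions. Within the smallest region it tests, with fresh data, the hypothesis that this region contains *all* approximate certificates of a given accuracy. This hypothesis is closed, and can therefore be refuted when false. It is also passed on from a region to the next one as soon as the data are precise enough.

The $\sigma$-compactness in A1 cannot be omitted, as a variant of the problem of Cover (1973) shows. Take $\mathscr X=\{1,2\}$ and $\eta=\mu$. For $a\in(0,1)$, let the pair of responses be $(a,0)$ if $a$ is irrational and $(a,1)$ if $a$ is rational. Every parameter has a certificate. Suppose that a strategy is self-tuning throughout this model under A3, and let $p_n(a)$ be the probability that $x_k=1$ for all $k\ge n$ when the responses are $(a,0)$. As a decreasing limit of continuous functions, $p_n$ is upper semicontinuous. It vanishes at rational $a$ by Lemma 1 of Section 6, and $p_n(a)\to1$ at irrational $a$. The irrationals would thus be the union of the closed sets $\{p_n\ge1/2\}$, contrary to Baire's theorem.

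## 3. Speed of convergence in extremum control

Assume A5. We call $\theta$ *regular* if $\mu(\theta,\cdot)$ has a unique maximizer $x^*(\theta)$, which is interior to $\mathscr X$ and at which the Hessian is negative definite. We abbreviate $x^*(\bar\theta)$ to $x^*$.

**DEFINITION.** The *order* $m(\theta)$ of a regular $\theta$ is the smallest integer $m\ge0$ such that $x^*(\theta)\in\mathscr X^*(\theta')$ for every $\theta'\in\Theta$ satisfying

$$\partial^\nu\mu(\theta',x^*(\theta))=\partial^\nu\mu(\theta,x^*(\theta)),\qquad|\nu|\le m.$$

If there is no such integer, $m(\theta)=\infty$.

**THEOREM 3.1.** *Assume A3 and A5. Let $\bar\theta$ be regular and let $m$ be an integer with $1\le m\le m(\bar\theta)$. Every consistent strategy satisfies*

$$\sum_{k=1}^\infty\|x_k-x^*\|^{2m}=\infty\quad\text{almost surely}.\tag{3.1}$$

PROOF. Since $m-1<m(\bar\theta)$, some $\theta'$ has the same derivatives as $\bar\theta$ at $x^*$ up to order $m-1$, and $\Delta(\theta',x^*)>0$. By Taylor's formula, $|\mu(\theta',x)-\mu(\bar\theta,x)|\le L\|x-x^*\|^m$ on $\mathscr X$ for some $L$. Let $E$ be the event that the series in (3.1) converges. On $E$ we have $x_k\to x^*$, so consistency gives $P_{\theta'}(E)=0$. Lemma 1 of Section 6 then gives $P_{\bar\theta}(E)=0$. □

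In particular, no polynomial rate is possible when $m(\bar\theta)=\infty$. The main result of this section is that, above the level $k^{-1/4}\sqrt{\log k}$, (3.1) is the only constraint. Let $\mathscr R_m$ be the set of regular parameters with $m(\theta)\le m$. We need the following condition, which is checked in Section 4 for linear regression and for a nonparametric model.

**A6.** $\mathscr R_m$ is $\sigma$-compact for every $m\ge1$.

**THEOREM 3.2.** *Assume A5 and A6, and let $b_k\in[0,1]$ satisfy $b_k\to0$ and $\sum b_k=\infty$. There is a strategy with the following properties for all errors satisfying A2. It is consistent, and it is self-tuning throughout $\Theta$ if every parameter has a certificate. For every $m\ge1$ and every $\bar\theta\in\mathscr R_m$,*

$$\|x_k-x^*\|\le b_k^{1/(2m)}+O\big(k^{-1/4}\sqrt{\log k}\big)\quad\text{almost surely}.\tag{3.2}$$

Constants in almost sure $O(\cdot)$ statements may be random. The strategy does not depend on $m$. The sequence $b_k$ need not be monotone and may vanish for most $k$, which allows us to control the cumulative loss $R_N=\sum_{k\le N}\Delta(\bar\theta,x_k)$ as well.

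**COROLLARY 3.3.** *Assume A3, A5 and A6.*

(i) *There is a consistent strategy such that, at every regular $\bar\theta$ with $2\le m(\bar\theta)<\infty$,*

$$\limsup_{k\to\infty}\frac{\log\|x_k-x^*\|}{\log k}=-\frac1{2m(\bar\theta)}\quad\text{almost surely}.$$

*No consistent strategy gives a smaller value with positive probability at any such $\bar\theta$.*

(ii) *Let $m\ge3$ and let $r_k\to0$ with $r_k\ge k^{-1/4}\sqrt{\log k}$. If $\sum r_k^{2m}=\infty$, some consistent strategy gives $\|x_k-x^*\|=O(r_k)$ almost surely at all parameters of order $m$. If $\sum r_k^{2m}<\infty$, this event has probability zero for every consistent strategy and every parameter of order $m$.*

(iii) *Let $m\ge3$ and $1/(4m-4)<a\le1/(2m)$. Some consistent strategy gives, almost surely at all parameters of order $m$,*

$$\|x_k-x^*\|=O(k^{-a})\quad\text{and}\quad R_N=O(N^\beta)\tag{3.3}$$

*with $\beta=2a(m-1)$. For any smaller $\beta$, (3.3) has probability zero for every consistent strategy and every parameter of order $m$.*

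PROOF. For (i) and (ii), apply Theorem 3.1, and Theorem 3.2 with $b_k=1/k$ and $b_k=\min\{1,r_k^{2m}\}$, respectively.

For (iii), take $b_k=k^{-2ma}$ when $k=\lceil i^{1/(2ma)}\rceil$ for some integer $i\ge1$, and $b_k=0$ otherwise. The $i$th nonzero term is of order $1/i$, so $\sum b_k=\infty$. Then (3.2) gives the first bound in (3.3). Together with (A.1), it gives

$$R_N=O\Big(\sum_{i\le N^{2ma}}i^{-1/m}\Big)+O(\sqrt N\log N)=O(N^{2a(m-1)}).$$

Conversely, (3.3) and (A.1) imply that the terms of (3.1) with $2^i\le k<2^{i+1}$ have sum $O(2^{i[\beta-2a(m-1)]})$. For $\beta<2a(m-1)$ the series would converge. □

Thus the fastest convergence of the design points costs a cumulative loss with exponent $1-1/m$. When $m\ge3$, protecting each late trial conflicts with protecting the trials as a whole.

The strategies of Theorems 2.2 and 3.2 are existence constructions. For polynomial regression, a simple rule comes close to the optimum. It keeps the variance function of (1.4) but maximizes it over a shrinking ball around the estimated maximizer $\hat x_k\in\mathscr X^*(\hat\theta^k)$:

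$$x_{k+1}\in\arg\max_{x\in\mathscr X\cap\mathscr B(\hat x_k,r_k)}\mathbf f^\top(x)\mathbf M_k^{-1}\mathbf f(x),\qquad k\ge k_0.\tag{3.4}$$

Ties are broken measurably.

**THEOREM 3.4.** *Assume A2. Let $\mathscr X$ be convex with nonempty interior, $\Theta=\mathbb R^p$ and $\mu(\theta,x)=\mathbf f^\top(x)\theta$, where $\mathbf f$ lists the monomials of degree at most $d$, $d\ge2$. Suppose that $\mathbf M_{k_0}$ is nonsingular, and take $r_k=[(\log k)^3/k]^{1/(2d)}$. Under (3.4), $\hat\theta^k\to\bar\theta$ almost surely and (1.3) holds, for every $\bar\theta$ and every continuous worth. If $\eta=\mu$ and $\bar\theta$ is regular, then $\|x_{k+1}-x^*\|\le[1+o(1)]r_k$ almost surely.*

In the last case $m(\bar\theta)=d$ (see Section 4), so the exponent $1/(2d)$ cannot be improved under normal errors.

## 4. Examples

Negative statements in this section refer to normal errors.

*Regulation.* Let $\eta=-(\mu-y^*)^2$, and suppose that the target is attainable for each $\theta$. If $\mu(\theta,x)=y^*$, then $\{x\}$ is a certificate. A self-tuning strategy therefore exists in every such model satisfying A1, for instance in the class of all Lipschitz responses that take the value $y^*$. No monotonicity is needed.

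In the remaining examples $\eta=\mu$.

*Linear regression.* Let $\mu(\theta,x)=\mathbf f^\top(x)\theta$ and $\Theta=\mathbb R^p$, with regressors linearly independent on $\mathscr X$. Then $\theta$ has a certificate if and only if the regressors are linearly independent on every neighborhood of $\mathscr X^*(\theta)$. Indeed, in that case $\mathscr X^*(\theta)$ is a certificate. Otherwise $\mathbf f^\top v$ vanishes near $\mathscr X^*(\theta)$ for some $v\ne0$. For a suitable real $t$, the parameter $\theta+tv$ then agrees with $\theta$ there and has a larger maximum.

The parameters without a certificate form an open set, by the upper semicontinuity of $\mathscr X^*(\cdot)$. Theorem 2.2 therefore applies with $T$ the set of all other parameters. On an interval, polynomial and trigonometric models admit self-tuning strategies. For splines with an interior knot, no consistent strategy can converge to a unique maximizer different from that knot. The same obstruction occurs at every unique maximizer when $\mathscr X$ is finite and $p\ge2$. In these models the excursions of (1.4) are unavoidable.

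Under A5, the same perturbation argument shows that $m(\theta)$ is the smallest $m$ for which the vectors $\partial^\nu\mathbf f(x^*(\theta))$, $|\nu|\le m$, span $\mathbb R^p$. Hence $\mathscr R_m$ is open and A6 holds. Corollary 3.3(i) gives the following values at every regular parameter.

| Model | $m(\theta)$ | Best exponent for $\lVert x_k-x^*\rVert$ |
|---|---|---|
| Quadratic, any $q$ | $2$ | $1/4$ |
| Polynomial of degree $d\ge3$, any $q$ | $d$ | $1/(2d)$ |
| Trigonometric of order $n$, $q=1$ | $2n$ | $1/(4n)$ |

For a cubic response, the rate $(k\log k)^{-1/6}$ is attainable and the rate $[k(\log k)^{1+\delta}]^{-1/6}$ is not, for any $\delta>0$.

*Smoothness classes.* Let $\mathscr X=[0,1]$, and let $\{w_n\}$ be a log-convex sequence with $w_0=1$ and $w_n\ge n!$. Take for $\Theta$ all smooth functions satisfying $\sup|\theta^{(n)}|\le L^{n+1}w_n$ for some $L$ and all $n$, and put $\mu(\theta,x)=\theta(x)$. This vector space is $\sigma$-compact in $C^\infty[0,1]$.

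By the Denjoy–Carleman theorem [Hörmander (1990), Section 1.3], if $\sum w_{n-1}/w_n=\infty$, members of $\Theta$ that agree on an interval are equal. Then $\mathscr X^*(\theta)$ is always a certificate. If the series converges, $\Theta$ contains nonzero functions supported in any given interval. Adding a multiple of such a function, supported away from $\mathscr X^*(\theta)$, shows that no nonconstant $\theta$ has a certificate. Thus *a strategy that is self-tuning throughout the class exists if and only if the class is quasi-analytic.*

*Gaussian kernel.* Let $\mathscr X$ be convex with nonempty interior and diameter $D$. Let $\Theta$ be the closed ball of radius $B$ in the reproducing kernel Hilbert space of $\exp(-\|x-x'\|^2/2)$, with the weak topology. Then A1 and A5 hold. For regular $\theta$, write $x^*=x^*(\theta)$ and $\lambda=\|x-x^*\|^2$. The functions

$$e_\nu(x)=e^{-\lambda/2}(x-x^*)^\nu/\sqrt{\nu!}$$

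form an orthonormal basis [see Steinwart, Hush and Scovel (2006)]. Knowing the derivatives of $\theta$ up to order $m$ at $x^*$ amounts to knowing its projection $\Pi_m\theta$ on the span of the $e_\nu$ with $|\nu|\le m$. Put

$$\pi_m(\lambda)=\sum_{|\nu|>m}e_\nu^2(x)=e^{-\lambda}\sum_{l>m}\lambda^l/l!.$$

By the Cauchy–Schwarz inequality, $m(\theta)\le m$ if and only if

$$\Pi_m\theta(x)+\big[(B^2-\|\Pi_m\theta\|^2)\,\pi_m(\lambda)\big]^{1/2}\le\theta(x^*)\qquad\text{for all }x\in\mathscr X.$$

This condition is closed relative to the open set of regular parameters, so A6 holds.

Since $\pi_m(\lambda)\le\lambda^{m+1}/(m+1)!$, (A.1) gives $m(\theta)\le m$ whenever $m\ge1$ and $2BD^{m-1}\le\kappa\sqrt{(m+1)!}$. On the other hand, $m(\theta)>m$ whenever

$$(B-\|\theta\|)\,[e^{-\lambda}\lambda^{m+1}/(m+1)!]^{1/2}>\Delta(\theta,x)$$

for some $x$. The order is therefore finite, and for a fixed function $\theta$ Stirling's formula gives

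$$m(\theta)\sim\frac{2\log B}{\log\log B},\qquad B\to\infty.$$

The prior bound on the norm thus affects the exponent of convergence. Without any bound, self-tuning remains possible because the functions are analytic, but $m(\theta)=\infty$ and no polynomial rate is attainable.

## 5. Conclusions and further developments

Under A1, A2 and A4, convergence on average can always be obtained. Convergence of the design points requires in addition, for normal errors, that optimality be verifiable locally. In smooth extremum control, the number of derivatives needed for this verification determines the speed, in the sense of Corollary 3.3.

When $\mathscr X$ is convex, the strategy of Theorem 2.2 can also respect a constraint $\|x_{k+1}-x_k\|\le\delta_k$ with $\sum\delta_k=\infty$. It suffices to travel along segments and ignore the observations made on the way. The strategy remains self-tuning at the points of $T$ that have a unique maximizer.

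Several questions remain open. For $m(\theta)=2$ our bounds differ by a logarithmic factor, and for $m(\theta)\le1$ they do not match. We have no rates for degenerate or boundary maxima, or for a general worth. All the results are asymptotic and give no bound on the time of the last excursion. Finally, in dynamical systems successive design points share lagged inputs, and the notion of certificate would have to account for the transitions between them.

## 6. Proofs

The first lemma is a special case of the absolute continuity criterion of Kabanov, Liptser and Shiryaev (1977). We include its short proof.

**LEMMA 1.** *Assume A3. Let $P$ and $P'$ be the laws obtained by applying one strategy to two continuous responses, the first equal to the second plus $h$. If $P'(E)=0$, then $P(E\cap\{\sum h^2(x_k)<\infty\})=0$.*

PROOF. Fix $L>0$. Put $h_k=h(x_k)$ if $\sum_{i\le k}h^2(x_i)\le L$, and $h_k=0$ otherwise. Let $P^L$ be the law obtained by adding $h_k$ to the second response at step $k$. Its likelihood ratio with respect to $P'$ after $N$ steps is

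$$\exp\Big\{\sigma^{-2}\sum_{k\le N}(h_k\varepsilon_k'-h_k^2/2)\Big\},$$

where the $\varepsilon'_k$ are the errors under $P'$. This martingale has second moment at most $\exp(L/\sigma^2)$, so $P^L\ll P'$. Generating $P$ and $P^L$ from the same errors and random numbers shows that they coincide on subsets of $\{\sum h^2(x_k)\le L\}$. Let $L\to\infty$. □

**PROOF OF THEOREM 2.1.** (i) Fix $\theta$. Let $\mathscr V$ be the family of finite unions of members of a countable base of $\mathscr X$. For $V\in\mathscr V$, let $F_V$ be the set of parameters that agree with $\theta$ on $V$. Since $\Theta$ is separable, $F_V$ has a countable dense subset $F'_V$. For $\theta'\in F_V'$, the event

$$\{x_k\in V\text{ for all large }k,\ \ \Delta(\theta',x_k)\not\to0\}$$

is $P_{\theta'}$-null, hence $P_\theta$-null by Lemma 1.

Consider an outcome outside these countably many events. Let $C$ be the set of limit points of $\{x_k\}$, which is nonempty and compact. If $\theta'$ agrees with $\theta$ on a neighborhood of $C$, then $\theta'\in F_V$ for some $V\in\mathscr V$ containing $C$. Since $x_k\in V$ for large $k$, the function $\Delta$ vanishes on $F_V'\times C$. By continuity it vanishes on $F_V\times C$, so $C\subset\mathscr X^*(\theta')$.

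(ii) Some $\theta'$ agrees with $\theta$ near $x^*$ and has $\Delta(\theta',x^*)>0$. Consistency gives $P_{\theta'}\{x_k\to x^*\}=0$, and Lemma 1 applies. □

**LEMMA 2.** *Let $\{\zeta_k\}$ be martingale differences whose conditional variances are almost surely bounded. For $l$ in a countable set, let $\{a_{l,k}\}_k$ be predictable, with finitely many nonzero terms. Suppose that $\sum_{l,k}a_{l,k}^2\le L$ for a constant $L$. Then $\sum_l(\sum_ka_{l,k}\zeta_k)^2<\infty$ almost surely.*

PROOF. Replace $\zeta_k$ by zero when its conditional variance exceeds an integer $v$. By orthogonality and Fatou's lemma, the modified sum has expectation at most $vL$. Almost surely, no term is modified when $v$ is large enough. □

Fix compact sets $\Theta_j$ increasing to $\Theta$. Call a nonempty finite set $S\subset\mathscr X$ a *$j$-certificate* for $\theta$ if $\max_{x\in S}\Delta(\theta',x)<1/j$ for all $\theta'\in\Theta_j$ that agree with $\theta$ on $S$. Let $U_j(\theta)$ be the union of all $j$-certificates for $\theta$. Clearly $U_{j+1}(\theta)\subset U_j(\theta)$.

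**LEMMA 3.** (i) *If $\theta$ has a certificate, then $U_j(\theta)\neq\emptyset$ for all $j\ge1$.*

(ii) *For any $W\subset\mathscr X$, the set $\{\theta:U_j(\theta)\subset W\}$ is closed.*

PROOF. (i) Let $C$ be a certificate. By uniform continuity, $C$ has a neighborhood $V$ such that

$$\sup_V\Delta(\theta',\cdot)\le\max_C\Delta(\theta',\cdot)+\frac1{2j}\qquad\text{for all }\theta'\in\Theta_j.$$

The set $F=\{\theta'\in\Theta_j:\max_C\Delta(\theta',\cdot)\ge1/(2j)\}$ is compact, and each of its elements disagrees with $\theta$ at some point of $V$. Disagreement at a given point is an open condition. Hence there is a nonempty finite $S\subset V$ on which no element of $F$ agrees with $\theta$. This $S$ is a $j$-certificate.

(ii) Let $S\not\subset W$ be a $j$-certificate for $\theta$. On the compact set $\{\theta'\in\Theta_j:\max_S\Delta(\theta',\cdot)\ge1/j\}$, the quantity $\max_S|\mu(\theta',\cdot)-\mu(\theta,\cdot)|$ is bounded away from zero. Therefore $S$ is a $j$-certificate for all parameters close to $\theta$, and the complement of the set in (ii) is open. □

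**PROOF OF THEOREM 2.2.** We define the strategy in (i), examine its confidence sets in (ii) and its list of regions in (iii), and conclude in (iv). Enlarging a compact hypothesis after each rejection is a familiar device in testing with finitely many errors; see Cover (1973) and Dembo and Peres (1994).

(i) Take compact sets $T_n\subset\Theta_n$ increasing to $T$. The strategy works in rounds $n=1,2,\dots$. It keeps a list

$$\mathscr X=W_0\supset W_1\supset\dots\supset W_j$$

of nonempty closed sets, together with the numbers $n_1<\dots<n_j$ of the rounds in which $W_1,\dots,W_j$ were created. The value of $j$ at the beginning of a round is the *depth* of that round, and $W_j$ is its *region*. The first round has depth $0$.

In round $n$, choose a finite $S_n\subset W_j$ with the following property: for each $x\in W_j$, some $s\in S_n$ satisfies $|\mu(\theta,x)-\mu(\theta,s)|\le1/n$ for all $\theta\in\Theta_n$. Take $n^4|S_n|$ observations at each $s\in S_n$. Let $\bar y_n(s)$ be their mean, rounded to the nearest multiple of $1/n$. Define

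$$\Gamma_n=\{\theta\in\Theta_n:|\mu(\theta,s)-\bar y_n(s)|\le1/n\text{ for all }s\in S_n\},$$

$$Z_{n,g}=\{x\in\mathscr X:\Delta(\theta,x)\le2/g\text{ for all }\theta\in\Gamma_n\cap\Theta_g\},\qquad g\ge1.$$

The list is then updated as follows.

- If $j\ge1$ and no $\theta\in\Gamma_n\cap T_{n_j}$ satisfies $U_j(\theta)\subset W_j$, delete $W_j$.
- Otherwise, if $W_j\cap Z_{n,j+1}\ne\emptyset$, append this set as $W_{j+1}$, with $n_{j+1}=n$.
- In the remaining case, leave the list unchanged.

Let $g_n$ be the largest $g$ such that $Z_{i,g}\neq\emptyset$ for some $i$ with $g\le i\le n$, and let $z_n$ be a point of such a set $Z_{i,g_n}$. If there is no such $g$, take $g_n=1$ and $z_n$ arbitrary.

Round $n$ uses $N_n=n^4|S_n|^2$ observations. For $n\ge2$, precede them by $nN_n$ *waiting* steps at $z_{n-1}$, whose observations are ignored. All choices depend only on rounded means, which take countably many values, so the strategy is measurable.

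(ii) Apply Lemma 2 to $n$ times the mean error at each point of $S_n$. The squared weights of round $n$ add up to $n^{-2}$. Almost surely, there is therefore an $n_0\ge2$ such that $\bar\theta\in\Theta_{n_0}$ and $|\bar y_n(s)-\mu(\bar\theta,s)|\le1/n$ for all $s\in S_n$ and $n\ge n_0$. Fix such an outcome. If round $n\ge n_0$ has region $W$, then

$$\theta\in\Theta_n\text{ agrees with }\bar\theta\text{ on }W\ \Longrightarrow\ \theta\in\Gamma_n,\tag{6.1}$$

$$\theta\in\Gamma_n\ \Longrightarrow\ \sup_W|\mu(\theta,\cdot)-\mu(\bar\theta,\cdot)|\le4/n.\tag{6.2}$$

In particular, $\bar\theta\in\Gamma_n$, and

$$\Delta(\bar\theta,\cdot)\le2/g\ \text{ on }Z_{n,g}\qquad\text{whenever }n\ge g\ge n_0.\tag{6.3}$$

(iii) Suppose that the lower limit $j$ of the depths is finite. We show that $j=0$ and $\bar\theta\notin T$.

From some round on, the depth is at least $j$, so $W_j$ no longer changes. There is an infinite set $\mathscr I$ of later rounds of depth $j$, and no deletion occurs in them. Assume that $j\ge1$ or $\bar\theta\in T$. We claim that there is a parameter $\theta^\circ$ such that

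$$\theta^\circ\in T,\qquad\theta^\circ\text{ agrees with }\bar\theta\text{ on }W_j,\qquad\emptyset\ne U_{j+1}(\theta^\circ)\subset W_j.\tag{6.4}$$

If $j=0$, take $\theta^\circ=\bar\theta$ and use Lemma 3(i). If $j\ge1$, each $\Gamma_n$ with $n\in\mathscr I$ meets the fixed set $\{\theta\in T_{n_j}:U_j(\theta)\subset W_j\}$, which is compact by Lemma 3(ii). Choose a point in each intersection and let $\theta^\circ$ be a limit point. Then (6.4) follows from (6.2), Lemma 3(i) and the inclusion $U_{j+1}\subset U_j$.

Next we show that

$$U_{j+1}(\theta^\circ)\subset Z_{n,j+1}\qquad\text{for all large }n\in\mathscr I.\tag{6.5}$$

Otherwise, for infinitely many $n\in\mathscr I$, there are $\theta_n\in\Gamma_n\cap\Theta_{j+1}$ and $\xi_n\in U_{j+1}(\theta^\circ)$ with $\Delta(\theta_n,\xi_n)>2/(j+1)$. Along a subsequence, $\theta_n\to\theta'\in\Theta_{j+1}$. By (6.2) and (6.4), $\theta'$ agrees with $\theta^\circ$ on $W_j$, and hence on every $(j+1)$-certificate for $\theta^\circ$. Thus $\Delta(\theta',\xi_n)<1/(j+1)$ for all these $n$. This contradicts the uniform convergence of $\Delta(\theta_n,\cdot)$ to $\Delta(\theta',\cdot)$ along the subsequence.

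Take $n\in\mathscr I$ so large that $n\ge n_0$, $\theta^\circ\in T_n$ and (6.5) holds. Round $n$ appends a set $W_{j+1}$ with $U_{j+1}(\theta^\circ)\subset W_{j+1}\subset W_j$ and $n_{j+1}=n$. In every later round $n'$ with this region, $\theta^\circ\in\Gamma_{n'}$ by (6.1). Hence $W_{j+1}$ is never deleted, which contradicts the definition of $j$.

(iv) Two cases remain. In the first, the depth tends to infinity; by (iii), this always happens when $\bar\theta\in T$. The region $W_j$ is contained in $Z_{n_j,j}$, with $n_j\ge j$. By (6.3), $\Delta(\bar\theta,\cdot)\le2/j$ on $W_j$ once $j\ge n_0$. The same inclusion and (6.3) give

$$g_n\to\infty,\qquad\Delta(\bar\theta,z_n)\le2/g_n\ \text{ for all large }n.\tag{6.6}$$

This proves (1.3).

In the second case, infinitely many rounds have depth $0$. Assume A4 and fix $g$. Along these rounds, every limit point of a sequence $\theta_n\in\Gamma_n\cap\Theta_g$ agrees with $\bar\theta$ on $\mathscr X$, by (6.2), and so has the same worth. By compactness, $\mathscr X^*(\bar\theta)\subset Z_{n,g}$ for all large $n$ of depth $0$. Hence (6.6) holds again. Since $\sum_{i\le n}N_i=o(\sum_{2\le i\le n}iN_i)$, the proportion of steps other than waiting steps tends to zero, and (1.2) follows. □

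Additional observations, ignored by the rounds, do not affect this proof. If such observations are inserted, its conclusions hold for the steps belonging to the rounds, almost surely on the event that all rounds take place.

**PROOF OF THEOREM 3.2.** We define the strategy in (i) and bound the error of its derivative estimates in (ii). Convergence for every $\bar\theta$ is proved in (iii), and the rate in (iv).

(i) A5 implies A4. Start from the strategy of Theorem 2.2, with $T=\Theta$ if every parameter has a certificate and $T=\emptyset$ otherwise. After round $n$, put

$$t_n=\lfloor(\log_2g_n)/3\rfloor,\qquad\rho_n=2^{-t_n}.$$

If $\mathscr B(z_n,3\rho_n)\subset\mathscr X$, insert the following *run* $n$. Round $n+1$ begins only if the run stops. We may suppose that $\sum b_{2k}=\infty$, exchanging even and odd times otherwise.

*Odd times: tracking.* These times are divided into stages $t=t_n,t_n+1,\dots$, with centers $c_t$, starting from $c_{t_n}=z_n$. Fix a finite subset $G$ of the unit ball that is unisolvent for quadratic interpolation. In stage $t$, take $n^2(t+1)^216^t$ observations at each point of $c_t+2^{-t}G$, and interpolate their means by a quadratic $Q_t$. Let $c_{t+1}$ be the lexicographically first maximizer of $Q_t$ on $\mathscr B(c_t,2^{-t})$. Whatever the data,

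$$\|c_{t'}-c_t\|\le2^{1-t}\qquad\text{for }t'\ge t.\tag{6.7}$$

*Even times: testing.* These times are divided into tests, numbered $l=1,2,\dots$ consecutively over all runs. Each test has an order $m$, and uses the points

$$x_k=c(k)+r_ku_k,\qquad r_k=\min\{\rho_n,b_k^{1/(2m)}\},$$

where $c(k)$ is the current center and $u_k$ is uniform on the unit ball. Test $l$ ends as soon as the sum of $r_k^{2m}$ over its times reaches $l^4$. Its duration is finite and is known when it begins. By (6.7), all points of the run lie in $\mathscr B(z_n,3\rho_n)$.

We estimate derivatives with random kernels, in the manner of Polyak and Tsybakov (1990). For a multi-index $\nu$, let $K_\nu$ be the polynomial of degree $|\nu|$ such that

$$E\{K_\nu(u_k)u_k^\gamma\}=\nu!\,\mathbf 1_{\gamma=\nu}\qquad\text{for }|\gamma|\le|\nu|.$$

It exists because the Gram matrix of the monomials is nonsingular. With sums taken over the times of the test, and $0^0=1$, put

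$$D_\nu=\frac{\sum r_k^{|\nu|}K_\nu(u_k)y_k}{\sum r_k^{2|\nu|}},\qquad|\nu|\le m.$$

If $t$ is the stage in progress when the test begins, define

$$\hat J_l=\big(c_t,(D_\nu)_{|\nu|\le m}\big),\qquad\tau_l=1/l+2^{-t}+\max r_k,$$

the maximum being over the times of the test.

Write $J_m(\theta,x)=(x,(\partial^\nu\mu(\theta,x))_{|\nu|\le m})$. By A6, there are compact sets $\mathscr R_{m,i}$ increasing to $\mathscr R_m$. The sets

$$\mathscr J_{m,i}=\{J_m(\theta,x^*(\theta)):\theta\in\mathscr R_{m,i}\}$$

are compact, since $x^*(\cdot)$ is continuous. Let $i$ be one plus the number of earlier failures of order $m$, counted over all runs. The test *passes* if $\hat J_l$ lies within distance $\sqrt{\tau_l}$ of $\mathscr J_{m,i}$, and *fails* otherwise.

The first test of a run has order $1$, as does any test that follows a pass. In run $n$, a failure of order $m<n$ is followed by a test of order $m+1$, and a failure of order $n$ stops the run.

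(ii) We claim that, almost surely, for each $m$ there is a finite $L_m$ with the following property. If test $l$ has order $m$ and begins in stage $t$, then

$$\|\hat J_l-J_m(\bar\theta,x)\|\le L_m\tau_l\qquad\text{for all }x\in\mathscr X\cap\mathscr B(c_t,2^{1-t}).\tag{6.8}$$

Let $\mathscr G_k=\sigma(u_i,\varepsilon_i:i\le k)$. By Taylor's formula,

$$E\{K_\nu(u_k)\mu(\bar\theta,x_k)|\mathscr G_{k-1}\}=r_k^{|\nu|}\big[\partial^\nu\mu(\bar\theta,c(k))+O(r_k)\big].$$

By (6.7), $\|c(k)-x\|\le2^{2-t}$. The contribution of these conditional means to $D_\nu$ is therefore $\partial^\nu\mu(\bar\theta,x)+O(\tau_l)$.

The remainder consists of two weighted sums. One involves the bounded $\{\mathscr G_k\}$-martingale differences obtained by centering $K_\nu(u_k)\mu(\bar\theta,x_k)$. The other involves the $\{\mathscr F_k\}$-martingale differences $K_\nu(u_k)\varepsilon_k$. The weights $r_k^{|\nu|}/\sum r_k^{2|\nu|}$ are predictable. Since $r_k\le1$, their squares add up to

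$$1\Big/\sum r_k^{2|\nu|}\le1\Big/\sum r_k^{2m}\le l^{-4}.$$

Lemma 2, applied for each $\nu$ to $l$ times these weights, shows that both sums are $o(1/l)$ almost surely. This proves (6.8).

Moreover, $\tau_l\to0$ along the tests of any fixed order. Indeed, $b_k\to0$, and the stage index tends to infinity, either within a run that never stops or because $t_n\to\infty$ by (6.6).

(iii) Suppose first that no run lasts forever. Then all rounds take place, so (6.6) holds and $\rho_n\to0$. Thus $\Delta(\bar\theta,x_k)\to0$ along the times that belong to runs. Properties (1.2) and, when $T=\Theta$, (1.3) are inherited from Theorem 2.2.

Suppose now that run $n$ lasts forever. By (6.7), $c_t$ has a limit $c_\infty$, and $\|c_t-c_\infty\|\le2^{1-t}$. Since $r_k\le b_k^{1/(2n)}$, also $x_k\to c_\infty$.

Let $m'$ be the largest order used infinitely often. A failure of order $m'$ leads to order $m'+1$ or stops the run, so there are only finitely many such failures. All late tests of order $m'$ therefore pass, with the same set $\mathscr J_{m',i}$. This set is closed, and (6.8) gives $J_{m'}(\bar\theta,c_\infty)\in\mathscr J_{m',i}$.

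In other words, $c_\infty=x^*(\theta)$ for some $\theta\in\mathscr R_{m'}$ whose derivatives at $c_\infty$ equal those of $\bar\theta$ up to order $m'$. By the definition of $m(\theta)$, we have $c_\infty\in\mathscr X^*(\bar\theta)$. Hence $\Delta(\bar\theta,x_k)\to0$.

(iv) Let $\bar\theta\in\mathscr R_m$. We first show that, almost surely, some run lasts forever. Suppose that none does. By (6.6) and (A.1), for large $n$,

$$\|z_n-x^*\|\le[2/(\kappa g_n)]^{1/2}\le g_n^{-1/3}\le\rho_n.$$

Since $x^*$ is interior and $\rho_n\to0$, run $n$ takes place for all large $n$.

Let $e_{n,t}$ be the largest absolute mean error at the interpolation points in a completed stage $t$ of run $n$. Apply Lemma 2 to $4^t$ times these mean errors. The squared weights add up to at most $|G|\sum_{n,t}n^{-2}(t+1)^{-2}$, so $\sup_t4^te_{n,t}\to0$ almost surely as $n\to\infty$.

Comparing $Q_t$ with the second-order Taylor polynomial of the response at $c_t$ gives, for a constant $L$,

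$$\sup_{\mathscr B(c_t,2^{-t})}|Q_t-\mu(\bar\theta,\cdot)|\le L(8^{-t}+e_{n,t}).$$

For large $n$, the right-hand side is at most $\kappa4^{-t}/8$ in all completed stages of run $n$. If $\|c_t-x^*\|\le2^{-t}$, it follows that $\Delta(\bar\theta,c_{t+1})\le\kappa4^{-t}/4$, and hence $\|c_{t+1}-x^*\|\le2^{-t-1}$. By induction, $\|c_t-x^*\|\le2^{-t}$ throughout all late runs, so (6.8) applies with $x=x^*$.

Each stopped run with $n\ge m$ contains a failure of order $m$. The index $i$ used at order $m$ thus tends to infinity, and eventually $J_m(\bar\theta,x^*)\in\mathscr J_{m,i}$. Since $L_m\tau_l\le\sqrt{\tau_l}$ for late tests of order $m$, all of them pass. This is a contradiction.

Some run therefore lasts forever. By (iii), $c_\infty=x^*$, so $\|c_t-x^*\|\le2^{1-t}$ and (6.8) again applies with $x=x^*$. The argument just given shows that there are only finitely many failures of order $m$. Consequently, only finitely many tests have order greater than $m$. For all large $k$,

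$$\|x_k-x^*\|\le b_k^{1/(2m)}+3\cdot2^{-t},$$

where $t$ is the stage in progress at time $k$. The lengths of the stages give $k=O((t+1)^216^t)$, hence $2^{-t}=O(k^{-1/4}\sqrt{\log k})$. This is (3.2). □

**PROOF OF THEOREM 3.4.** We use Lemma 1 of Lai and Wei (1982). It states that, under A2, for predictable regressors with $\mathbf M_k$ eventually nonsingular and $\lambda_{\max}(\mathbf M_k)\to\infty$, and for every $\delta>0$,

$$(\hat\theta^k-\bar\theta)^\top\mathbf M_k(\hat\theta^k-\bar\theta)=o\big([\log\lambda_{\max}(\mathbf M_k)]^{1+\delta}\big)\quad\text{almost surely}.$$

Here $\lambda_{\max}(\mathbf M_k)$ is of order $k$, so the left-hand side is $o((\log k)^2)$.

Put $v_i=\mathbf f^\top(x_{i+1})\mathbf M_i^{-1}\mathbf f(x_{i+1})$. Since $\det\mathbf M_{i+1}=(1+v_i)\det\mathbf M_i$, we have

$$\sum_{i=k_0}^k\log(1+v_i)=O(\log k).$$

For large $k$, there is thus an $i=i(k)\in[k/2,k]$ with $v_i=O(k^{-1}\log k)$. Note that $r_i$ and $r_k$ are of the same order.

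Define the error polynomials $\phi_j(x)=\mathbf f^\top(x)(\hat\theta^j-\bar\theta)$. Let $j\in\{i,k\}$ and $x\in\mathscr X\cap\mathscr B(\hat x_i,r_i)$. The Cauchy–Schwarz inequality, the ordering $\mathbf M_j\ge\mathbf M_i$ and (3.4) give, uniformly in $x$,

$$\phi_j^2(x)\le o((\log k)^2)\,v_i=o(r_k^{2d}).$$

By convexity, $\mathscr X\cap\mathscr B(\hat x_i,r_i)$ contains a ball whose radius is a fixed fraction of $r_i$. Rescaling that ball, and using the equivalence of norms on polynomials of degree at most $d$, we obtain

$$\sup_{\mathscr B(\hat x_i,r_i)}|\partial^\nu\phi_j|=o(r_k^{d-|\nu|}),\qquad|\nu|\le d,\ j\in\{i,k\}.\tag{6.9}$$

All Taylor coefficients of $\phi_k$ at the bounded point $\hat x_i$ therefore tend to zero, and $\hat\theta^k\to\bar\theta$. Then $\Delta(\bar\theta,\hat x_k)\to0$, and (1.3) follows because $r_k\to0$.

Suppose now that $\eta=\mu$ and $\bar\theta$ is regular. There are a ball around $x^*$ and a constant $\kappa'>0$ such that, on this ball, the Hessians of $\mu(\bar\theta,\cdot)$ and of $\mu(\hat\theta^j,\cdot)$ are at most $-\kappa'\mathbf I$ for all large $j$. For large $j$, $\hat x_j$ lies in the ball and is a stationary point of $\mu(\hat\theta^j,\cdot)$. Since $d\ge2$, (6.9) gives

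$$\kappa'\|\hat x_i-x^*\|\le\|\nabla\mu(\bar\theta,\hat x_i)\|=\|\nabla\phi_i(\hat x_i)\|=o(r_k).$$

Hence $x^*\in\mathscr B(\hat x_i,r_i)$ for large $k$. A second application of (6.9) gives

$$\kappa'\|\hat x_k-x^*\|\le\|\nabla\mu(\hat\theta^k,x^*)\|=\|\nabla\phi_k(x^*)\|=o(r_k).$$

The bound $\|x_{k+1}-\hat x_k\|\le r_k$ completes the proof. □

## APPENDIX

CONSEQUENCES OF A1 AND A5. Since $\mathscr X$ is compact, $\theta_n\to\theta$ implies that $\mu(\theta_n,\cdot)$, $\eta(\theta_n,\cdot)$ and $\Delta(\theta_n,\cdot)$ converge uniformly. Hence $\Delta$ is continuous. Also, any neighborhood of $\mathscr X^*(\theta)$ contains $\mathscr X^*(\theta_n)$ for large $n$; that is, $\mathscr X^*(\cdot)$ is upper semicontinuous.

Under A5, the derivatives converge uniformly as well. If $\theta$ is regular, there is a small ball around $x^*(\theta)$, interior to $\mathscr X$, which for large $n$ contains $\mathscr X^*(\theta_n)$ and on which the Hessian of $\mu(\theta_n,\cdot)$ is negative definite. The regular parameters therefore form an open set, on which $x^*(\cdot)$ is continuous.

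Finally, for regular $\theta$, Taylor's formula near $x^*(\theta)$ and compactness elsewhere give a constant $\kappa=\kappa(\theta)>0$ such that

$$\kappa\|x-x^*(\theta)\|^2\le\Delta(\theta,x)\le\kappa^{-1}\|x-x^*(\theta)\|^2,\qquad x\in\mathscr X.\tag{A.1}$$
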